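# On the consistency of supervised learning with imputed categorical variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Missing entries of categorical variables are often filled with one of the existing levels. For continuous variables, imputing before learning is known to be Bayes consistent, even with a constant. We determine how far this extends to variables with $q$ levels, allowing arbitrary multivariate and randomized imputations. We first show that an always-consistent imputation exists if and only if the missing patterns satisfy a Kraft inequality. We then let the dimension grow, with entries missing independently with probability $p$. The worst-case excess risk of the best imputation tends to 0 if $h(p)<p\log q$ and to its maximal value 1 if $h(p)>p\log q$, where $h$ is the binary entropy. Low missing rates are thus the harmful ones: for binary variables, the threshold is 77.3%. Finally, we let the imputer know the distribution of the covariates. For i.i.d. covariates, we compute the exact limit of the minimax loss in $R^2$ over all regression functions. In the uniform case it has the same threshold, and it tends to $1/4$, the largest possible value, as $p\to0$.

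## 1 Introduction

Questionnaire answers, genotypes and diagnostic codes take few values. Such data are often completed once and then used for many prediction tasks. The completed table usually has the format of the original one, so that each missing entry is replaced by an existing level of its variable.

For continuous variables, Josse et al. (2019, Theorem 3) proved that imputation costs nothing asymptotically. Under a missing-at-random assumption, constant imputation followed by a universally consistent learner reaches the Bayes risk, because the learner recognizes the imputed value. Le Morvan et al. (2021) extended this to all missing mechanisms and almost all smooth imputations. Both results require a density. For discrete variables, Josse et al. extend their theorem by adding a level that stands for "missing".

Is this extra level necessary? The known answers concern a single incomplete variable. Bertsimas et al. (2024) showed that mode imputation is inconsistent in that case. Feng et al. (2023) gave a one-variable example, with informative missingness, in which every imputation loses accuracy. With several incomplete variables the problem changes, since the imputed values can jointly encode which entries were imputed.

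In this paper, we determine when such an encoding is possible and how much is lost when it is not. Section 2 gives the setting and related work. Section 3 considers imputations that must work for all covariate distributions. There we characterize exact consistency (Theorem 1) and prove a zero-one law in high dimension (Theorem 2). Section 4 considers imputations fitted to the covariate distribution. It contains our most precise result, the exact minimax loss over all regression functions (Theorem 3), and a finite-dimensional lower bound for dependent covariates (Theorem 4). Section 5 gives numerical values. All the lower bounds hold for data missing completely at random (MCAR), for every learner and for every sample size.

## 2 Setting and related work

**Notation.** Logarithms are natural, $H$ is the Shannon entropy, $h(t)=-t\log t-(1-t)\log(1-t)$ and $t_+=\max(t,0)$.

### 2.1 Learning after imputation

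Let $X\in\mathcal X=\{1,\dots,q\}^d$, with $q\ge2$, and let $Y$ be a square-integrable response. The mask $M\in\{0,1\}^d$ has $M_j=1$ when $X_j$ is missing. We identify a mask $m$ with its set of missing indices, of size $|m|$. The observed vector $\widetilde X$ is $X$ with the missing entries replaced by NA. A vector $z\in\mathcal X$ *completes* $\tilde x$ if it agrees with $\tilde x$ on the observed entries.

**Definition 1.** An *in-range imputation* $\Phi$ maps each incomplete vector to one of its completions. It may use randomness independent of the data. We write $Z=\Phi(\widetilde X)$.

The same imputation is applied at train and test time, and the learner sees $Z$ but not $M$. The *loss* of the imputation is
$$\Delta=\min_g \mathbb E[(Y-g(Z))^2]-\mathbb E[(Y-\mathbb E[Y|\widetilde X])^2].$$
Every learner has excess risk at least $\Delta$, and the excess risk of a universally consistent learner converges to $\Delta$. When $\operatorname{Var}Y=1$, this is the loss in $R^2$. Since $Y$ and $Z$ are independent given $\widetilde X$,
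$$\Delta=\min_g\mathbb E\big[(\mathbb E[Y|\widetilde X]-g(Z))^2\big]=\mathbb E\big[\mathbb E[Y|\widetilde X]^2\big]-\mathbb E\big[\mathbb E[Y|Z]^2\big].\tag{1}$$
Throughout, the imputation is chosen without knowing the regression function.

### 2.2 Related results in information theory

An incomplete vector can be viewed as a memory whose observed cells are stuck and whose missing cells can be written (Kuznetsov and Tsybakov, 1974). For i.i.d. cells, Kim, Sutivong and Cover (2008, Corollary 2) computed the largest mutual information per cell between $\widetilde X$ and $Z$. Their formula already contains the entropy threshold used below, as the threshold for recovering $\widetilde X$. Cuff and Zhao (2011, Theorem 4.1) characterized the coordinate averages that such encodings can achieve. Our constraint (2) is an instance of their condition.

These results do not determine $\Delta$. Under MCAR, the response need not depend on the mask, so losing information about $\widetilde X$ does not by itself harm prediction. Moreover, coordinate averages do not control the supremum over regression functions, which involves all interactions. Our contribution is to compute this supremum. The tools we borrow are credited in the proofs.

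## 3 Imputations that ignore the covariate distribution

### 3.1 Exact consistency is governed by a Kraft inequality

For a nonempty set $\mathcal M$ of masks, let $\kappa(\mathcal M)=\sum_{m\in\mathcal M}q^{-|m|}$.

**Theorem 1.** *The following statements are equivalent.*

1. *$\kappa(\mathcal M)\le1$.*
2. *Some deterministic in-range imputation has $\Delta=0$ for every distribution of $(X,M,Y)$ with $M\in\mathcal M$ almost surely.*
3. *When $X$ and $M$ are independent and uniform on $\mathcal X$ and $\mathcal M$, some in-range imputation has $\Delta=0$ for all responses $Y=f(X)$.*

Appendix A.1 contains the proof.

**Example 1.** Suppose that exactly one entry is missing in each record, so that $\kappa=d/q$. If $d\le q$, impute the missing entry $j$ so that $\sum_i Z_i\equiv j \pmod q$. The sum reveals the mask, and $\Delta=0$ for every mechanism. If $d>q$, no in-range imputation is always consistent.

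**Complete records.** The empty mask contributes 1 to $\kappa$. Exact consistency for all responses is therefore impossible when complete and incomplete records coexist, as they do in the single-variable results above. In high dimension, complete records can be rare, which leads to an approximate version of the question.

### 3.2 In high dimension, imputation loses nothing or everything

We now fix $q$ and let $d\to\infty$.

**Assumption 1 (Missing rate and entropy rate).** The law $\pi=\pi_d$ of $M$ satisfies, in probability,
$$|M|/d\to p\in(0,1),\qquad -d^{-1}\log\pi(M)\to\eta .$$

Independent Bernoulli($p$) indicators satisfy this assumption with $\eta=h(p)$. So do nondegenerate stationary ergodic masks, with $\eta$ their entropy rate.

**Theorem 2.** *Suppose that Assumption 1 holds.*

*(a) If $\eta<p\log q$, there are deterministic in-range imputations, depending only on $\pi$, such that $\Delta\to0$ uniformly over all laws of $(X,M,Y)$ with $M\sim\pi$ and $|Y|\le1$. The average of $\Delta$ over all deterministic in-range imputations also tends to 0, uniformly over these laws.*

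*(b) If $\eta>p\log q$, there is a sequence $\epsilon_d\to0$ with the following property. For every in-range imputation, there are a law of $X$, taken independent of $M$, and a response $Y=f(X)\in\{-1,1\}$ such that*
$$\mathbb E[(Y-\mathbb E[Y|\widetilde X])^2]\le\epsilon_d,\qquad \min_g\mathbb E[(Y-g(Z))^2]\ge1-\epsilon_d .$$

The proof is in Appendix A.2. Part (a) is a discrete counterpart of the "almost all imputations" theorem of Le Morvan et al., and it allows informative missingness. In part (b), the response is almost perfectly predictable from the incomplete data. After imputation, no predictor does noticeably better than the constant 0.

**The critical missing rate.** The ratio $h(p)/p$ decreases from $+\infty$ to 0 on $(0,1)$. For independent masks, part (a) thus applies when $p>p_c(q)$ and part (b) when $p<p_c(q)$, where
$$h(p_c)=p_c\log q .$$
More missing entries give the imputer more room to describe the mask. As $q\to\infty$ we have $p_c(q)\sim e/q$, so the obstruction vanishes in the continuous limit.

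## 4 Imputations fitted to the covariate distribution

In practice, imputations are fitted to the covariates. We give the imputer the strongest form of this advantage, namely exact knowledge of the law of $(X,M)$.

**Assumption 2 (Regression model).** $Y=f(X)+\varepsilon$, with $\mathbb E[\varepsilon|X,M]=0$ and $\operatorname{Var}f(X)\le1$.

By (1), the loss does not depend on the noise. We write it $\Delta(\Phi,f)$.

### 4.1 A conditional draw loses at most one quarter

**Proposition 1.** *Under Assumption 2, drawing $Z$ from the law of $X$ given $\widetilde X$ gives $\Delta\le1/4$.*

The short proof is in Appendix B.1. Knowing the distribution therefore prevents the total loss of Theorem 2(b). We show next that it does not lower the threshold.

### 4.2 The minimax loss can be computed for independent covariates

**Assumption 3 (Independent entries, MCAR).** The $X_j$ are i.i.d. with law $\mu$, where $\mu_a>0$ for all $a$. The $M_j$ are i.i.d. Bernoulli($p$), with $0<p<1$, and are independent of $X$.

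Let $u_a=(1-p)\mu_a$, and let $\widetilde H=h(p)+(1-p)H(\mu)$ be the entropy of $\widetilde X_1$. A *contrast* is a function $\varphi$ on $\{1,\dots,q\}$ with mean 0 and variance 1 under $\mu$. A pair $(\nu,\delta)$ is *feasible* if $\nu$ is a probability vector with $\nu_a\ge u_a$, if $0\le\delta_a\le\min(u_a/\nu_a,\,1-u_a/\nu_a)$ for all $a$, and if
$$H(\nu)+\sum_a\nu_a h(\delta_a)\ge\widetilde H.\tag{2}$$
Here $\nu$ represents the frequencies of the levels after imputation, and $\delta_a$ the probability of misjudging whether an entry equal to $a$ was imputed. Define
$$D=\min_{(\nu,\delta)\text{ feasible}}\ \max_{\varphi\text{ contrast}}\ \sum_a\nu_a\delta_a(1-\delta_a)\varphi(a)^2.\tag{3}$$
Let $\mathcal F_K$ be the set of functions of variance at most 1 that are sums of functions of at most $K$ variables. Thus $\mathcal F_1$ is the additive class, and $\mathcal F_\infty$ imposes no structure.

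**Theorem 3.** *Under Assumptions 2 and 3, for every $K\in\{1,2,\dots,\infty\}$,*
$$\lim_{d\to\infty}\ \inf_\Phi\ \sup_{f\in\mathcal F_K}\Delta(\Phi,f)=\max_{k\in\mathbb N,\ 1\le k\le K}\big\{(1-p)^k-(1-p-D)^k\big\}.\tag{4}$$
*The infimum is over all in-range imputations, and deterministic ones attain the limit. If $\mu$ is uniform, then*
$$D=\delta(1-\delta),\quad\text{where }\delta\in[0,\tfrac12]\text{ solves }h(\delta)=\big(h(p)-p\log q\big)_+ .\tag{5}$$

The proof is in Appendix B.2.

**When the loss vanishes.** The limit (4) is zero if and only if $H(\nu)\ge\widetilde H$ for some probability vector $\nu\ge(1-p)\mu$. For uniform $\mu$, this means $p\ge p_c(q)$. Below this rate, even the additive class suffers a loss, equal to $D$.

**Rare missing values are the worst case.** Let $\mu$ be uniform and $p\to0$. Since $h(\delta)/h(p)\to1$ and $h(cp)/h(p)\to c$ for every $c>0$, we get $D\sim p$. Taking $k\sim(\log2)/p$ makes the expression in (4) tend to $1/2-1/4$. For $K=\infty$, the limit (4) therefore tends to $1/4$. No imputation improves the constant of Proposition 1, whatever the number of levels.

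**Learned imputations.** The lower bound averages over a distribution of $f$ that does not depend on $\Phi$. It therefore also bounds the expected loss of any imputation fitted on the covariates and masks of a training set.

### 4.3 The obstruction persists for dependent covariates

**Assumption 4 (Nondegenerate covariates, MCAR).** $M$ is independent of $X$, and $X$ has full support. For some $\beta>0$, $\mathbb P(X_j=a\mid X_i,\,i\ne j)\ge\beta$ for all $j$ and $a$.

**Theorem 4.** *Suppose that Assumption 4 holds, and let $\delta\in[0,\frac12]$ solve*
$$h(\delta)=d^{-1}\big(H(M)-\mathbb E|M|\log(1/\beta)\big)_+ .$$
*For every in-range imputation, there is a function $f$ of a single covariate, with variance 1, such that*
$$\Delta(\Phi,f)\ge(q\beta)^2\,\delta(1-\delta).$$

The proof is in Appendix B.3. The bound holds in every dimension and for each individual distribution. With independent masks, it is positive as soon as $h(p)>p\log(1/\beta)$, hence for all small $p$. If the covariates are also uniform, then $\beta=1/q$ and the bound equals (5), so it is sharp.

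## 5 Numerical values

We evaluate (4) for $K=\infty$, uniform covariates and $p=0.2$. The same formula gives the worst-case loss of coordinatewise imputations (Remark 1 in Appendix B.2). One replaces $D$ by $p(1-p)$ for the conditional draw, and by $(q-1)p(1-p)/(1-p+qp)$ for a constant.

| $q$ | $p_c(q)$ | Constant | Conditional draw | Best imputation |
|---|---|---|---|---|
| 2 | 0.773 | 0.216 | 0.250 | 0.174 |
| 3 | 0.609 | 0.325 | 0.250 | 0.132 |
| 5 | 0.423 | 0.442 | 0.250 | 0.079 |
| 10 | 0.239 | 0.558 | 0.250 | 0.013 |
| 20 | 0.127 | 0.633 | 0.250 | 0 |

For binary variables, the best imputation removes only a fifth of the loss of a constant. For larger $q$, the gain is substantial. The loss of a constant grows with $q$ because the worst response concentrates on the imputed level.

## 6 Discussion and conclusion

We have determined how far the consistency of imputation extends to categorical variables without an extra level.

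- It extends exactly when the masks satisfy a Kraft inequality (Theorem 1). It extends asymptotically when the missing entries have room to store the mask (Theorem 2a).
- When they do not, an imputation chosen in advance can erase the whole signal, even under MCAR (Theorem 2b).
- Knowing the covariate distribution caps the loss at $1/4$ but does not remove it (Proposition 1, Theorems 3 and 4). At low missing rates, a better imputation model is thus no substitute for keeping the mask.

Our optimal imputations are existence results, and we make no claim about their computational cost or the sample size needed to learn after them. Two questions remain open. One is the critical case $\eta=p\log q$ of Theorem 2. The other is the worst value of the minimax loss in (4) over known dependent covariate distributions, which lies between its value for uniform $\mu$ and $1/4$.

## A Proofs of Section 3

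### A.1 Proof of Theorem 1

*1 implies 2.* Join each incomplete vector with mask $m\in\mathcal M$ to each of its $q^{|m|}$ completions, by an edge of weight $q^{-|m|}$. The total weight at an incomplete vector is 1. A complete vector completes exactly one incomplete vector per mask, so its total weight is $\kappa\le1$. Hence any set of $n$ incomplete vectors has at least $n$ neighbours. Hall's marriage theorem gives an injective choice of completions. Then $Z$ determines $\widetilde X$, and $\Delta=0$.

*2 implies 3.* This is immediate.

*3 implies 1.* Apply (1) to the indicators of the points of $\mathcal X$. Whenever $(\tilde x,z)$ has positive probability, the law of $X$ given $\widetilde X=\tilde x$ equals its law given $Z=z$. The former is uniform on the completions of $\tilde x$, and it determines $\tilde x$ because $q\ge2$. Each $z$ thus comes from at most one $\tilde x$. Counting gives $\sum_{m\in\mathcal M}q^{d-|m|}\le q^d$. ∎

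### A.2 Proof of Theorem 2

**Part (a).** If $|Y|\le1$ and $\widetilde X$ can be recovered from $Z$ outside an event of probability $\epsilon$, then $\Delta\le4\epsilon$ by (1). Fix $0<c<p\log q-\eta$ and let
$$\mathcal M=\{m:\pi(m)\ge e^{cd}q^{-|m|}\}.$$
Then $\kappa(\mathcal M)\le e^{-cd}$, and $\pi(\mathcal M)\to1$ by Assumption 1. The injection of Appendix A.1, extended arbitrarily to the other masks, gives $\Delta\le4(1-\pi(\mathcal M))$.

Now draw $\Phi$ uniformly among deterministic in-range imputations, so that the $\Phi(\tilde x)$ are independent uniform completions. Fix $\tilde x$ with mask in $\mathcal M$, and condition on $\Phi(\tilde x)=z$. For each other mask $m'\in\mathcal M$, exactly one incomplete vector is completed by $z$, and it is mapped to $z$ with probability $q^{-|m'|}$. A collision within $\mathcal M$ thus has probability at most $\kappa(\mathcal M)$. The average loss is at most $4(1-\pi(\mathcal M)+e^{-cd})$.

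**Part (b).** Let $\gamma=\eta-p\log q>0$. By Assumption 1, we can condition $M$ on a set of probability $1-o(1)$ so that, uniformly on the support of its new law,
$$|m|=pd+o(d),\qquad \pi(m)\le e^{-\eta d+o(d)}.$$
This changes both risks by $o(1)$, since responses and optimal predictions lie in $[-1,1]$. All error terms below are uniform in $\Phi$.

Let $\Gamma(z|x)$ be the probability of obtaining $z$ by masking and imputing $x$. Set $\Gamma(z)=q^{-d}\sum_x\Gamma(z|x)$ and, when $\Gamma(z)>0$, $\rho(x,z)=\Gamma(z|x)/\Gamma(z)$.

*First step: imputation destroys information about $X$ itself.* In this step $X$ is uniform, so that $\rho(x,z)=q^d\,\mathbb P(X=x|Z=z)$. Given $(M,Z)=(m,z)$, the vector $X$ is uniform on
$$C(m,z)=\{x: x_j=z_j\text{ for all }j\notin m\}.$$
It therefore belongs to $C(m',z)$ with probability $q^{-|m\setminus m'|}$. Since
$$\mathbb P(X=x|Z=z)=\sum_{m'}\mathbb P(M=m'|Z=z)\,q^{-|m'|}\mathbf 1_{x\in C(m',z)},$$
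we obtain
$$\mathbb E[\rho(X,Z)\mid M=m,Z=z]=q^d\sum_{m'}\mathbb P(M=m'|Z=z)\,q^{-|m\cup m'|}.\tag{6}$$

The event $\mathcal E=\{\Gamma(Z)\ge q^{-d}e^{-\gamma d/4}\}$ has probability at least $1-e^{-\gamma d/4}$. Moreover,
$$\mathbb P(M=m',Z=z)\le\pi(m')\,q^{|m'|-d}\le q^{-d}e^{-\gamma d+o(d)}.$$
On $\mathcal E$, each mask thus has conditional probability at most $e^{-3\gamma d/4+o(d)}$.

Choose $r\in(0,\frac12)$ with $h(r)\le\gamma/4$. At most $e^{h(r)d}$ masks lie within Hamming distance $rd$ of $m$. On $\mathcal E$, they contribute at most $q^{-pd}e^{-\gamma d/2+o(d)}$ to the sum in (6). Every other mask in the support satisfies
$$|m\cup m'|=\tfrac12\big(|m|+|m'|+|m\triangle m'|\big)\ge pd+rd/2-o(d).$$
With $c=\min(\gamma,r\log q)/8$, this gives
$$\mathbb E[\rho(X,Z)\mathbf 1_{\mathcal E}]\le q^{(1-p)d}e^{-4cd+o(d)}.$$
By Markov's inequality,
$$\mathbb P(\rho(X,Z)>\tau)\to0,\qquad\text{where }\tau=q^{(1-p)d}e^{-3cd}.\tag{7}$$

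*Second step: construction of the distribution.* We use the random coding argument for wiretap channels (Wyner, 1975; Han and Verdú, 1993). Let $N=\lceil q^{(1-p)d}e^{-cd}\rceil$. Draw independent uniform points $U_1,\dots,U_N\in\mathcal X$ and independent uniform signs $\sigma_1,\dots,\sigma_N$. Let $X=U_I$, with $I$ uniform on $\{1,\dots,N\}$. Set $f(x)=\sigma_i$ for the smallest $i$ with $U_i=x$, and $f(x)=1$ if there is none. Risks and conditional expectations are computed for fixed $(U,\sigma)$ and then averaged.

The probability that some $U_i$ with $i\ne I$ completes $\widetilde X$ is at most $(N-1)q^{-(1-p)d+o(d)}\to0$. Outside this event, $Y=\sigma_I$ and $\widetilde X$ determines $I$. The average Bayes risk therefore tends to 0.

For fixed $(U,\sigma)$,
$$\mathbb E\big|\mathbb E[\sigma_I|Z]\big|=\sum_z\Big|\frac1N\sum_i\sigma_i\Gamma(z|U_i)\Big|.$$
On average, the terms with $\rho(U_i,z)>\tau$ contribute at most the probability in (7). For each $z$, the remaining terms form a sum of independent centred variables, of variance
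$$N^{-1}\,\mathbb E\big[\Gamma(z|U_1)^2\mathbf 1_{\rho(U_1,z)\le\tau}\big]\le\tau\,\Gamma(z)^2/N .$$
Summed over $z$, they contribute on average at most $\sqrt{\tau/N}\le e^{-cd}$. Finally,
$$\mathbb E\big[\mathbb E[Y|Z]^2\big]\le\mathbb E\big|\mathbb E[\sigma_I|Z]\big|+2\,\mathbb P(Y\ne\sigma_I).$$
The sum of the Bayes risk and of $\mathbb E[\mathbb E[Y|Z]^2]$ is thus $o(1)$ on average, hence for some $(U,\sigma)$. The best risk after imputation is $1-\mathbb E[\mathbb E[Y|Z]^2]$, which proves (b). ∎

## B Proofs of Section 4

### B.1 Proof of Proposition 1

Let $Tf(x)=\mathbb E\big[\mathbb E[f(X)|\widetilde X]\,\big|\,X=x\big]$. This is the operator of a two-step Gibbs sampler (Liu et al., 1994). It is the product of a contraction with its adjoint, so it is self-adjoint with spectrum in $[0,1]$. It also fixes constants. The pair $(\widetilde X,Z)$ has the law of $(\widetilde X,X)$, so $\mathbb E[Y|Z]=Tf(Z)$. By (1),
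$$\Delta=\langle f,(T-T^2)f\rangle\le\tfrac14\operatorname{Var}f(X).\qquad∎$$

### B.2 Proof of Theorem 3

#### The optimization problem

Define $G$ on $[0,\frac14]$ by $G(t(1-t))=h(t)$. The expansion
$$G(v)=\log2-\sum_{i\ge1}\frac{(1-4v)^i}{2i(2i-1)}$$
shows that $G$ is continuous, increasing and concave. In the variables $\ell_a=\nu_a\delta_a(1-\delta_a)$, the feasible set $\mathcal C$ consists of the pairs $(\nu,\ell)$ such that $\nu\ge u$ is a probability vector and
$$0\le\ell_a\le u_a-\frac{u_a^2}{\nu_a},\qquad \Psi(\nu,\ell):=H(\nu)+\sum_a\nu_aG(\ell_a/\nu_a)\ge\widetilde H .$$
The function $\Psi$ is concave, since perspectives of concave functions are concave. Hence $\mathcal C$ is convex and compact. The objective $\max_\varphi\sum_a\ell_a\varphi(a)^2$ is convex and continuous.

The point $\nu=\mu$, $\ell=p(1-p)\mu$ satisfies $\Psi=H(\mu)+h(p)>\widetilde H$, and its objective is $p(1-p)$. Therefore $D\le p(1-p)$. Mixing a minimizer with this point gives, for every $\epsilon>0$, a feasible point with objective at most $D+\epsilon$ for which (2) is strict.

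If $\mu$ is uniform, averaging a minimizer over permutations of the levels gives a minimizer with $\nu$ uniform and $\delta_a$ constant. Then (2) reads $h(\delta)\ge h(p)-p\log q$, which proves (5).

#### Upper bound

Fix $0<\epsilon<(1-p)^2$ and a point as above, for which (2) is strict.

*First step: an ideal experiment.* Define i.i.d. triples $(V_j,\Theta_j,S_j)$ as follows.

- $V_j$ has law $\nu$.
- Given $V_j=a$, $\Theta_j$ takes values in $\{\delta_a,1-\delta_a\}$ and has mean $u_a/\nu_a$. This is possible by the bounds on $\delta_a$.
- Given $W_j=(V_j,\Theta_j)$, $S_j$ equals $V_j$ with probability $\Theta_j$, and NA otherwise.

Then $S$ has the law of $\widetilde X$, and the mutual information satisfies
$$I(S_1;W_1)=\widetilde H-\sum_a\nu_ah(\delta_a)<H(\nu).\tag{8}$$

Choose contrasts $\varphi_1,\dots,\varphi_{q-1}$, orthonormal in $L^2(\mu)$, that diagonalize the quadratic form $\sum_a\ell_a\varphi(a)^2$ on centred functions. Its eigenvalues $\xi_i$ lie in $[0,D+\epsilon]$. For $i\ge1$, set $\varphi_i(\mathrm{NA})=0$ and
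$$\psi_i(W_j)=\mathbb E[\varphi_i(S_j)|W_j]=\Theta_j\varphi_i(V_j).$$
These variables are centred. Using $\Theta^2=\Theta-\Theta(1-\Theta)$, we find
$$\mathbb E[\varphi_i(S_j)\varphi_{i'}(S_j)]=(1-p)\mathbf 1_{i=i'},\qquad \mathbb E[\psi_i(W_j)\psi_{i'}(W_j)]=(1-p-\xi_i)\mathbf 1_{i=i'}.$$

Let $\varphi_0=\psi_0=1$. For $\alpha\in\{0,\dots,q-1\}^d$, let $\varphi_\alpha$ and $\psi_\alpha$ be the tensor products, and let $|\alpha|$ be the number of nonzero entries of $\alpha$. The $\varphi_\alpha(X)$ form an orthonormal basis, and $\mathbb E[\varphi_\alpha(X)|\widetilde X]=\varphi_\alpha(\widetilde X)$.

Set $R_\alpha(s,w)=\varphi_\alpha(s)-\psi_\alpha(w)$. Since $\psi_\alpha(W)=\mathbb E[\varphi_\alpha(S)|W]$,
$$\mathbb E[R_\alpha(S,W)R_{\alpha'}(S,W)]=\mathbf 1_{\alpha=\alpha'}\Big((1-p)^{|\alpha|}-\prod_{j:\alpha_j\ne0}(1-p-\xi_{\alpha_j})\Big).\tag{9}$$

**Remark 1.** If every $\delta_a$ takes its largest allowed value, then $\Theta_j$ is a function of $V_j$, and $V$ is a coordinatewise imputation of $S$. In that case (9) gives its loss exactly. Taking $\nu=\mu$, or adding the mass $p$ to one coordinate of $u$, yields the formulas of Section 5.

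*Second step: an imputation that mimics this experiment.* The next lemma uses the likelihood encoder and the soft covering argument of Cuff (2013).

**Lemma 1.** *There are constants $C,c>0$, independent of $d$, with the following property. For any functions $F_1,\dots,F_L$ of $(s,w)$ bounded by 1 in absolute value, there are a deterministic in-range imputation $\Phi$ and a map $z\mapsto w(z)$ such that*
$$\sum_{l=1}^L\big|\mathbb EF_l\big(\widetilde X,w(\Phi(\widetilde X))\big)-\mathbb EF_l(S,W)\big|\le CLe^{-cd}.$$

*Proof.* Write $\nu(z)=\prod_j\nu_{z_j}$. Let $P(s)$ and $P(s|w)$ be the laws of $S$ and of $S$ given $W$. Independently for each $z\in\mathcal X$, draw $w(z)$ from the law of $W$ given $V=z$. Define the joint law
$$Q(z,s)=\nu(z)P(s|w(z)).$$
It charges only pairs in which $z$ completes $s$. Independently for each $s$, draw $\Phi(s)$ from $Q(\cdot|s)$, taking for $Q(\cdot|s)$ any law on the completions of $s$ when $Q(s)=0$.

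For $|F|\le1$, consider
$$E_1=\sum_{z,s}Q(z,s)F(s,w(z)),\quad E_2=\sum_{z,s}P(s)Q(z|s)F(s,w(z)),\quad E_3=\sum_sP(s)F(s,w(\Phi(s))).$$
The variable $E_1$ is a sum of independent terms indexed by $z$. It has mean $\mathbb EF(S,W)$ and variance at most $\sum_z\nu(z)^2\le(\max_a\nu_a)^d$. Given the map $w$, the variable $E_3$ has mean $E_2$ and variance at most $\sum_sP(s)^2\le\max(p,1-p)^d$. Also,
$$|E_1-E_2|\le\sum_s|Q(s)-P(s)|.$$

To bound this sum, let $2\gamma=H(\nu)-I(S_1;W_1)$, which is positive by (8). For fixed $s$, the quantity $Q(s)=\sum_zQ(z,s)$ is a sum of independent terms and has mean $P(s)$. The part formed by the terms with $Q(z,s)\le e^{-\gamma d}P(s)$ has variance at most $e^{-\gamma d}P(s)^2$. The other terms, summed over $z$ and $s$, have expectation
$$\epsilon'=\mathbb P\big(\nu(V)P(S|W)/P(S)>e^{-\gamma d}\big).$$
The logarithm of this ratio is a sum of $d$ bounded i.i.d. variables of mean $-2\gamma$. By Hoeffding's inequality, $\epsilon'$ is exponentially small. Hence so is
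$$\mathbb E\sum_s|Q(s)-P(s)|\le e^{-\gamma d/2}+2\epsilon'.$$
It follows that $\mathbb E|E_3-\mathbb EF(S,W)|\le Ce^{-cd}$. Sum over $F_1,\dots,F_L$, and choose a realization of $(w,\Phi)$ for which the sum is at most its mean. ∎

*Third step: uniformity in $f$.* Let $K$ be finite. There are at most $(qd)^{2K}$ products $R_\alpha R_{\alpha'}$ with $|\alpha|,|\alpha'|\le K$, and they are bounded independently of $d$. Apply Lemma 1 to them after rescaling. The Gram matrix of the variables $R_\alpha(\widetilde X,w(Z))$ then differs from (9) by $o(1)$ in the sum of absolute entries, hence in operator norm.

Any $f\in\mathcal F_K$ can be written $\sum_{|\alpha|\le K}c_\alpha\varphi_\alpha$, with $\sum_{\alpha\ne0}c_\alpha^2\le1$. Use $g(z)=\sum_\alpha c_\alpha\psi_\alpha(w(z))$ in (1). Since $R_0=0$,
$$\sup_{f\in\mathcal F_K}\Delta(\Phi,f)\le\max_{1\le k\le K}\big\{(1-p)^k-(1-p-D-\epsilon)^k\big\}+o(1).$$
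Letting $\epsilon\to0$ gives the upper bound for finite $K$.

For $\mathcal F_\infty$, note that $\sqrt{\Delta(\Phi,\cdot)}$ is a seminorm. By (1), the part of $f$ with $|\alpha|>K$ has loss at most $(1-p)^{K+1}$. It remains to let $K\to\infty$ after $d\to\infty$.

#### Lower bound

Fix an integer $k\le K$ and any in-range imputation $\Phi$. All error terms below are uniform in $\Phi$.

*First step: a random regression function.* Apply the minimax theorem to the bilinear function $\sum_a\lambda_a\ell_a$, where $\lambda$ ranges over the convex hull of the squared contrasts. It gives a random contrast $\varphi$, with finitely many values, such that $\lambda_a=\mathbb E[\varphi(a)^2]$ satisfies
$$\sum_a\mu_a\lambda_a=1,\qquad\sum_a\lambda_a\ell_a\ge D\quad\text{for all }(\nu,\ell)\in\mathcal C.\tag{10}$$
Draw independent copies $\varphi^{(1)},\dots,\varphi^{(k)}$ and uniformly chosen distinct indices $J_1,\dots,J_k$. Let
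$$f(x)=\prod_{i=1}^k\varphi^{(i)}(x_{J_i}).$$
Then $f\in\mathcal F_K$. With $A_j=1-M_j$, the Bayes predictor is $\prod_i\varphi^{(i)}(Z_{J_i})A_{J_i}$, whose second moment is $(1-p)^k$. By (1), it suffices to prove that, on average over $f$,
$$\mathbb E\big[\mathbb E[Y|Z]^2\big]\le(1-p-D)^k+o(1).\tag{11}$$

*Second step: removing correlations.* Given $Z$, the $A_j$ may be strongly dependent. We weaken this dependence by revealing a few of them, using the pinning lemma of Montanari (2008) and Raghavendra and Tan (2012).

**Lemma 2.** *For every integer $b\ge1$, there is a set $B$ of fewer than $b$ indices such that, with $\Omega=(Z,A_B)$ and $\theta_j=\mathbb E[A_j|\Omega]$,*
$$d^{-k}\sum_{j_1,\dots,j_k}\mathbb E\Big|\mathbb E\Big[\prod_iA_{j_i}\Big|\Omega\Big]-\prod_i\theta_{j_i}\Big|\le\frac k{\sqrt b}.$$

*Proof.* Let $I=(I_1,\dots,I_{b+k})$ be i.i.d. uniform indices, independent of the data. Set
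$$H_t=H(A_{I_{t+1}}\mid Z,I,A_{I_1},\dots,A_{I_t})\in[0,\log2].$$
Under the same conditioning, consider the Kullback–Leibler divergence between the law of $(A_{I_{t+1}},\dots,A_{I_{t+k}})$ and the product of its marginals. By the chain rule, its expectation is $\sum_{i=0}^{k-1}(H_t-H_{t+i})$. The sum of these expectations over $0\le t<b$ telescopes and is at most $k^2$. For some $t<b$ and some value of $(I_1,\dots,I_t)$, the expected divergence is thus at most $k^2/b$. Take $B=\{I_1,\dots,I_t\}$ and apply the inequalities of Pinsker and Jensen. ∎

Take $b=\lceil\sqrt d\,\rceil$. Conditioning on $\Omega$ instead of $Z$ can only increase the left side of (11). Since $\Omega$ is a function of $(\widetilde X,Z)$,
$$\mathbb E[Y|\Omega]=\prod_i\varphi^{(i)}(Z_{J_i})\;\mathbb E\Big[\prod_iA_{J_i}\Big|\Omega\Big].$$
Square this expression and average over the contrasts, which turns the first product into the bounded factor $\prod_i\lambda_{Z_{J_i}}$. Replacing distinct indices by independent ones then costs $O(1/d)$. By Lemma 2, the averaged left side of (11) is at most
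$$\mathbb E[\Lambda^k]+o(1),\qquad\text{where }\Lambda=\frac1d\sum_j\lambda_{Z_j}\theta_j^2 .$$
The variable $\Lambda$ is nonnegative and bounded. It remains to show that $\mathbb P(\Lambda>1-p-D+\epsilon)\to0$ for every $\epsilon>0$.

*Third step: the constraints hold for almost every record.* Define
$$\hat\nu_a=\frac1d\sum_{j:Z_j=a}1,\qquad\hat u_a=\frac1d\sum_{j:Z_j=a}\theta_j,\qquad\hat\ell_a=\frac1d\sum_{j:Z_j=a}\theta_j(1-\theta_j),$$
so that $\Lambda=\sum_a\lambda_a(\hat u_a-\hat\ell_a)$.

The variable $\hat u_a$ is the conditional expectation of $d^{-1}\#\{j:\widetilde X_j=a\}$ given $\Omega$. Hence $\hat u\to u$ in $L^1$. Also $\hat\nu\ge\hat u$, so all the $\hat\nu_a$ are bounded away from 0 with probability tending to 1. Jensen's inequality gives
$$0\le\hat\ell_a\le\hat u_a-\frac{\hat u_a^2}{\hat\nu_a},\qquad\Psi(\hat\nu,\hat\ell)\ge H(\hat\nu)+\frac1d\sum_jh(\theta_j).\tag{12}$$

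Let $P$ and $P_\Omega$ be the mass functions of $\widetilde X$ and $\Omega$. Given $\Omega=\omega$, the vector $\widetilde X$ is a function of $A$, so its conditional law has entropy at most $\sum_jh(\theta_j)$. This conditional law is bounded by $P(\cdot)/P_\Omega(\omega)$. Therefore
$$\sum_jh(\theta_j)\ge\mathbb E[-\log P(\widetilde X)\mid\Omega]+\log P_\Omega(\Omega).\tag{13}$$
Divided by $d$, the first term on the right tends to $\widetilde H$ in $L^1$, by the law of large numbers.

For the second term, note that $\hat\nu$ takes at most $(d+1)^q$ values. Each of them corresponds to at most $2^be^{dH(\hat\nu)}$ values of $\Omega$. For every $\epsilon>0$, we thus have
$$\mathbb P\big(P_\Omega(\Omega)\le e^{-dH(\hat\nu)-\epsilon d}\big)\le(d+1)^q\,2^be^{-\epsilon d}\to0 .$$
With (12) and (13), this gives $\Psi(\hat\nu,\hat\ell)\ge\widetilde H-o_{\mathbb P}(1)$.

By compactness and continuity of the constraints, the distance from $(\hat\nu,\hat\ell)$ to $\mathcal C$ tends to 0 in probability. Then (10) yields
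$$\Lambda\le\sum_a\lambda_au_a-D+o_{\mathbb P}(1)=1-p-D+o_{\mathbb P}(1).$$
This proves (11). Maximizing over $k$ completes the proof. ∎

### B.3 Proof of Theorem 4

Let $P_X$ be the mass function of $X$. Let $P_o(\tilde x)$ be the probability that $X$ completes $\tilde x$. Under MCAR,
$$H(\widetilde X)=H(M)+\mathbb E[-\log P_o(\widetilde X)].$$
The conditional probability of $\{X_j=a\}$ given any set of other coordinates is an average of full conditional probabilities, so it is at least $\beta$. Revealing the missing coordinates one at a time gives $P_X(Z)\ge P_o(\widetilde X)\beta^{|M|}$. By Gibbs' inequality,
$$H(Z)\le\mathbb E[-\log P_X(Z)]\le\mathbb E[-\log P_o(\widetilde X)]+\mathbb E|M|\log(1/\beta).$$
Since $H(M|Z)=H(\widetilde X|Z)\ge H(\widetilde X)-H(Z)$, we obtain $H(M|Z)\ge d\,h(\delta)$.

Let $\theta_j=\mathbb P(M_j=0|Z)$. We have $H(M|Z)\le\sum_j\mathbb E\,G(\theta_j(1-\theta_j))$. As $G$ is concave and increasing,
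$$\frac1d\sum_j\mathbb E[\theta_j(1-\theta_j)]\ge\delta(1-\delta).\tag{14}$$

Consider $f_{j,a}(x)=\mathbf 1_{x_j=a}$, with Bayes predictor $b_{j,a}=\mathbb P(X_j=a|\widetilde X)$. If $M_j=0$, then $b_{j,a}=\mathbf 1_{Z_j=a}$. If $M_j=1$, then $\beta\le b_{j,a}\le1-(q-1)\beta$. Given $Z$, the conditional means of $b_{j,a}$ in these two cases differ by at least $(q-1)\beta$ for $a=Z_j$, and by at least $\beta$ for each other level. The law of total variance gives
$$\sum_a\operatorname{Var}(b_{j,a}|Z)\ge q(q-1)\beta^2\,\theta_j(1-\theta_j).$$
By (1), $\Delta(\Phi,f_{j,a})=\mathbb E\operatorname{Var}(b_{j,a}|Z)$. Using (14),
$$\sum_{j,a}\Delta(\Phi,f_{j,a})\ge d\,q(q-1)\beta^2\delta(1-\delta),\qquad\text{while}\qquad\sum_{j,a}\operatorname{Var}f_{j,a}(X)\le d\,\frac{q-1}q .$$
For some $(j,a)$, the ratio of the loss to the variance is therefore at least $(q\beta)^2\delta(1-\delta)$. Rescaling $f_{j,a}$ to variance 1 gives the result. ∎
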